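\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\m}{\bm{m}}
\newcommand{\g}{\bm{g}}
\newcommand{\ub}{\bm{u}}
\newcommand{\vb}{\bm{v}}
\newcommand{\U}{\bm{U}}
\newcommand{\V}{\bm{V}}
\newcommand{\W}{\bm{W}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\thb}{\bm{\theta}}
\newcommand{\zeb}{\bm{\zeta}}
\newcommand{\yp}{\widehat{\y}}
\newcommand{\ip}[1]{\langle #1\rangle}
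\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\Ham}{Ham}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\MAP}{MAP}
\DeclareMathOperator{\conv}{conv}

\title{Online Structured Prediction with the CRF Loss:\\ Edges of the Marginal Polytope Determine the Surrogate Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when an online learner can compete with the conditional random field (CRF) loss.
\citet{SBTO24} obtained \emph{finite}, that is, horizon-independent, surrogate regret under a strong convexity condition, which can require multiplying the CRF loss by a polynomial in the output size.
We show that the multiplier actually needed is decided by the edges of the marginal polytope.
Let the output space be any subset of $\{0,1\}^d$, let the target loss be a metric, and let $\ell$ be its largest value on adjacent vertices.
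Against $c$ times the base-2 CRF loss, every learner has linear surrogate regret if $c<\ell/2$, and the structured Perceptron has finite surrogate regret if $c>\ell$.
For affine metrics, which include the usual decomposable losses, the threshold is exactly $\ell/2$.
For the Hamming loss, we also find the leading constant of the minimax surrogate regret, for every output space and every $c$ above the threshold: it equals that of binary logistic classification on a longest edge.
Our algorithms use only MAP inference.
The proofs rest on three sharp lower bounds on the maximum entropy that hold on all 0-1 polytopes.
\end{abstract}

\section{Introduction}
In structured prediction, the output is a combinatorial object, such as a subset, a tree, or a ranking, encoded as a point of a set $\Ycal\subseteq\{0,1\}^d$.
Predictions are evaluated by a target loss $L$, such as the Hamming loss, while models are trained with a convex surrogate loss.
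The standard probabilistic surrogate is the \emph{CRF loss} \citep{LMP01},
\[
S(\thb;\y)=\log_2\sum_{\z\in\Ycal}\exp\ip{\thb,\z-\y},
\]
which is the negative log-likelihood of $\y$, in bits, under the scores $\thb\in\R^d$.
This loss makes no reference to $L$.
It is therefore a basic question how much target loss one bit of CRF loss can conceal.

We study this question online.
In round $t$, the learner sees an input $\x_t$, predicts $\yp_t\in\Ycal$, and then sees the true output $\y_t$.
Its \emph{surrogate regret at scale $c>0$} against a linear estimator $\U$ is the quantity $\Rcal_T$ in
\begin{equation}\label{eq:regret}
\sum_{t=1}^T L(\yp_t;\y_t)=c\sum_{t=1}^T S(\U\x_t;\y_t)+\Rcal_T .
\end{equation}
On noisy data, the sum on the right grows linearly in $T$.
The scale $c$ then governs the leading term of the guarantee, and we want it as small as possible.

\Citet{vdH20} showed that $\Rcal_T$ can be bounded independently of $T$ in multiclass classification.
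\citet{SBTO24} carried this result over to structured prediction with Fenchel--Young losses, including the CRF loss.
Their theorem requires $\lambda>4\gamma/\nu$, where $\lambda$ is the strong convexity of the regularizer that generates the surrogate, $\gamma$ is a Lipschitz-type constant of $L$, and $\nu$ is the smallest distance between outputs.

This condition is only sufficient, and it can be expensive to meet.
For spanning trees with $n$ edges and the Hamming loss, their estimate of $\lambda$ requires $c>2n^2\ln2$.
Their lower bound concerns only multiclass classification, so it does not tell whether the scale must grow with the output size, or which feature of $\Ycal$ would force it to grow.

We show that this feature is the set of edges of the \emph{marginal polytope} $\conv(\Ycal)$.
Let $L$ be a metric, and let $\ell$ be its largest value on an edge.
Each edge contains a binary classification problem, and this makes the surrogate regret linear when $c<\ell/2$.
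Our main results are converses to this observation, valid for every $\Ycal\subseteq\{0,1\}^d$.
\begin{itemize}
\item If $L$ is affine, as \citet{SBTO24} also assume, every $c>\ell/2$ admits surrogate regret $O(\fro{\U}^2+1)$ (Theorem~\ref{thm:main}). For spanning trees, the threshold is thus $c=1$, whatever the graph.
\item For an arbitrary metric, the structured Perceptron of \citet{Col02} has surrogate regret $O(\fro{\U}^2)$ at every $c>\ell$ (Theorem~\ref{thm:perceptron}). One run achieves this for all metrics simultaneously.
\item For the Hamming loss, let $k$ be the length of a longest edge. For every $c>k/2$, the minimax surrogate regret over $\fro{\U}\le B$, inputs of norm at most one, and all horizons is
\[
(1+o(1))\,B^2\,k\,\sup_{r>0}\frac{k/2-c\log_2(1+\mathrm e^{-r})}{r^2}\qquad(B\to\infty)
\]
(Theorem~\ref{thm:hamming}). The leading term depends on the output space only through $k$.
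\end{itemize}
Evaluating the CRF loss is \#P-hard for matchings \citep{Val79}, but our algorithms never evaluate it.
They only maximize linear functions over $\Ycal$.
The CRF loss enters the analysis through lower bounds on the maximum entropy (Theorem~\ref{thm:entropy}), which are our main technical contribution.
The role of edges is not special to this loss: for other Fenchel--Young losses, strong convexity is needed only along edge directions (Theorem~\ref{thm:fy}).
We leave open the factor of two between the upper and lower thresholds for non-affine metrics.

\subsection{Additional Related Work}
\paragraph{Structured prediction.}
\citet{STSY25} study bandit and delayed feedback under the condition $\lambda>4\gamma/\nu$.
\citet{SBC25} study changing comparators, and they cover more target losses by using the convolutional Fenchel--Young losses of \citet{CBFA25}, which are built from the target loss.
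We instead keep the CRF loss as the benchmark.
\citet{NBR19} give calibration bounds for the CRF loss; these compare excess risks, whereas \eqref{eq:regret} compares the losses themselves.
Our decoder regularizes by a function of the target loss, an idea also found in \citet{NBR20} and \citet{CBFA25}.
For the Hamming loss, it is SparseMAP inference \citep{NMBC18} with shifted and scaled scores.
Sampling a prediction from a Frank--Wolfe decomposition follows \citet{SBTO24}.

\paragraph{Entropy and 0-1 polytopes.}
For matroid bases, Theorem~\ref{thm:entropy}(a) is due to \citet{AOV18}, who proved it through log-concave polynomials.
\citet{ES20} and \citet{AASV21} obtain related bounds from analytic hypotheses, namely covariance bounds under all external fields and fractional log-concavity.
Our proof is elementary and assumes only a bound on the edge lengths.
Theorem~\ref{thm:entropy}(c) refines the diameter bound of \citet{Nad89}, and it uses his idea of fixing one coordinate per step.
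Moving along edge directions, as in the proof of Theorem~\ref{thm:fy}, is the idea behind pipage rounding \citep{AS04}.

\section{Preliminaries}
Let $\Ycal\subseteq\{0,1\}^d$ have at least two elements, and let $P=\conv(\Ycal)$.
The vertices of $P$ are exactly the points of $\Ycal$.
An \emph{edge} $e=\{\ub,\vb\}$ is a pair of vertices that span a one-dimensional face, and $\dist$ is the shortest-path distance in the connected graph formed by the edges.
We write $\MAP(\thb)$ for any maximizer of $\ip{\thb,\y}$ over $\Ycal$.

Let $h$ be the binary entropy in bits.
The power series of $1-h((1+s)/2)$ contains only the powers $s^2,s^4,\dots$, with positive coefficients that sum to one.
It is therefore at most $s^2$ on $[-1,1]$, which gives the standard bound
\begin{equation}\label{eq:h}
h(a)\ge4a(1-a)\qquad(0\le a\le1).
\end{equation}

\subsection{Problem Setting}
Inputs lie in a Euclidean space of arbitrary dimension and satisfy $\|\x_t\|_2\le1$.
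The pair $(\x_t,\y_t)$ may depend on earlier rounds, and $\E_t$ denotes the expectation over the learner's draw in round $t$.
Let $R_c(B,T)$ be the smallest bound on $\E[\Rcal_T]$ that a learner can guarantee for all sequences and all $\fro{\U}\le B$, and let $R_c(B)=\sup_{T\ge0}R_c(B,T)$.
Our upper bounds hold for adaptive sequences, and our lower bounds use sequences fixed in advance.

Every target loss in this paper is non-negative, symmetric, and zero on equal arguments.
\begin{definition}
The loss $L$ is a \emph{metric} if it satisfies the triangle inequality; distinct outputs may be at distance zero.
It is \emph{affine} if, for each $\y\in\Ycal$, $L(\cdot;\y)$ is the restriction of an affine function.
For an edge $e=\{\ub,\vb\}$, let
\[
k_e=\|\ub-\vb\|_1,\qquad L_e=L(\ub;\vb),\qquad\text{and set}\qquad k=\max_ek_e,\qquad \ell=\max_eL_e .
\]
\end{definition}
An affine loss extends to $P\times P$ by $L(\m;\m')=\E[L(\y;\y')]$, where $\y,\y'\in\Ycal$ are independent with means $\m,\m'$.
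By affinity and symmetry, this value depends only on the two means and is affine in each of them.
Note that $L(\m;\m)$ can be positive.
The Hamming loss $\Ham(\y';\y)=\|\y'-\y\|_1$ is an affine metric, and for $\m\in P$ and $\y\in\Ycal$ it satisfies
\begin{equation}\label{eq:ham}
\Ham(\m;\y)=\|\m-\y\|_1,\qquad
\tfrac12\Ham(\m;\m)=\sum_jm_j(1-m_j)=\|\m-\y\|_1-\|\m-\y\|_2^2 .
\end{equation}

\subsection{CRF Loss}
For $\m\in P$, let $H(\m)$ be the largest entropy, in bits, of a distribution on $\Ycal$ with mean $\m$.
Throughout, we write $\rho=c/\ln2$.
Entropy is at most the cross-entropy with the distribution proportional to $\exp\ip{\thb,\z}$, so
\begin{equation}\label{eq:gibbs}
cS(\thb;\y)\ge cH(\m)+\rho\ip{\thb,\m-\y}\qquad(\thb\in\R^d,\ \y\in\Ycal,\ \m\in P).
\end{equation}
Our upper bounds use no other property of $S$.

\subsection{Examples}\label{sec:examples}
\paragraph{Subsets and trees.}
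Multilabel classification has $\Ycal=\{0,1\}^d$ and $k=1$.
Adjacent bases of a matroid differ by one exchange \citep{GGMS87}.
Hence $k=2$ for multiclass classification, subsets of a fixed size, and spanning trees.

\paragraph{Ranking.}
Let $\Ycal$ be the $n\times n$ permutation matrices.
The fraction of misplaced items and Spearman's footrule are affine metrics.
The identity and a cyclic shift by one are the only permutations supported on the union of their supports, so they form an edge.
Thus $k=2n$, and the fraction of misplaced items has $\ell=1$.

\paragraph{Sequence labeling.}
The number of mislabeled positions among $n$ is an affine metric.
If $\y$ contains only label indicators, $P$ is a product of simplices and $\ell=1$.
If $\y$ also contains transition indicators, two constant sequences form an edge and $\ell=n$.

\paragraph{Non-affine metrics.}
Take the $n$-element subsets of a finite metric space of diameter one, and let $L$ be the cost of a cheapest perfect matching between two subsets.
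This metric is not affine in general.
It can be as large as $n$, but $\ell\le1$.

\section{Entropy Bounds from Edges}
The following theorem bounds the entropy from below in terms of the edges alone.

\begin{theorem}\label{thm:entropy}
For every $\Ycal\subseteq\{0,1\}^d$, the following hold.
\begin{enumerate}
\item[(a)] $\sum_{j=1}^dh(m_j)\le kH(\m)$ for all $\m\in P$.
\item[(b)] $L(\m;\m)\le\frac\ell2H(\m)$ for all $\m\in P$ and every affine metric $L$.
\item[(c)] $\dist(\ub,\vb)\le H\big(\frac{\ub+\vb}2\big)$ for all $\ub,\vb\in\Ycal$.
\end{enumerate}
\end{theorem}
We have $H=1$ at the midpoint of any edge.
Each inequality is therefore attained on every output space.

For (a) and (b), we round one coordinate of $\m$ at a time.
The obvious way to do so is to condition the maximum-entropy distribution on that coordinate, but the other coordinates then move according to correlations that we cannot control.
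The next lemma gives a different rounding, whose displacement is an average of edges.

\begin{lemma}\label{lem:split}
Let $\m\in P$ have $m_i=a\in(0,1)$.
There is a random edge $\{\ub,\vb\}$ with $u_i=1$ and $v_i=0$ such that $\m=a\E[\ub]+(1-a)\E[\vb]$.
\end{lemma}
\begin{proof}
The point $\m$ is a convex combination of the vertices of the slice $\{\z\in P:z_i=a\}$.
A vertex of the slice cannot be in the relative interior of a face of $P$ of dimension at least two, since the slice would then contain a segment centered at it.
It is not a vertex of $P$ either, since $a\notin\{0,1\}$.
So it lies inside an edge $\{\ub,\vb\}$.
Its $i$th coordinate forces $u_i=1$ and $v_i=0$, after ordering the endpoints, and forces the point to be $a\ub+(1-a)\vb$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(a) and (b)]
We use induction on the number of fractional coordinates of $\m$.
If there are none, then $\m\in\Ycal$ and all terms vanish.
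Otherwise, apply Lemma~\ref{lem:split} to a fractional coordinate $i$, and let $\m^1=\E[\ub]$ and $\m^0=\E[\vb]$.
Both points are integral at $i$ and wherever $\m$ is integral, so the induction hypothesis applies to them.
Distributions with means $\m^1$ and $\m^0$ have disjoint supports.
Mixing two such distributions of maximum entropy gives
\begin{equation}\label{eq:chain}
H(\m)\ge h(a)+aH(\m^1)+(1-a)H(\m^0).
\end{equation}

For (a), let $J(s,s')=h(as+(1-a)s')-ah(s)-(1-a)h(s')$.
This is the mutual information of a binary channel with parameters $(s,s')$ and a Bernoulli$(a)$ input, so it is convex in $(s,s')$ \citep[Theorem~2.7.4]{CT06}.
On $\{0,1\}^2$, it equals $h(a)|s-s'|$.
By Jensen's inequality,
\[
\sum_j\Big(h(m_j)-ah(m_j^1)-(1-a)h(m_j^0)\Big)\le\sum_j\E[J(u_j,v_j)]=h(a)\,\E\|\ub-\vb\|_1\le kh(a).
\]
The induction hypothesis and \eqref{eq:chain} now give (a).

For (b), let $(\ub',\vb')$ be an independent copy of $(\ub,\vb)$.
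Expanding $L(\m;\m)$ in both arguments yields
\begin{align*}
&L(\m;\m)-aL(\m^1;\m^1)-(1-a)L(\m^0;\m^0)\\
&\qquad=a(1-a)\,\E\Big[\big(L(\ub;\vb')-L(\ub;\ub')\big)+\big(L(\vb;\ub')-L(\vb;\vb')\big)\Big].
\end{align*}
By the triangle inequality, each of the two differences is at most $L(\ub';\vb')\le\ell$.
By \eqref{eq:h}, the right-hand side is then at most $2\ell a(1-a)\le\frac\ell2h(a)$.
The induction hypothesis and \eqref{eq:chain} give (b).
\end{proof}

For (c), we move one of the two endpoints along an edge so that the entropy at the midpoint drops by at least one bit.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}(c)]
We use induction on $\|\ub-\vb\|_1$; the case $\ub=\vb$ is trivial.
Let $\m=(\ub+\vb)/2$, and let $F$ be the smallest face of $P$ that contains $\m$.
Then $\ub,\vb\in F$, and every coordinate on which they agree is constant on $F$.

Every relative interior point of the convex hull of a finite set is the mean of an exponential tilt of the uniform distribution on that set \citep[Theorem~3.3]{WJ08}.
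So there is a distribution $p(\z)\propto\exp\ip{\thb,\z}$ on $\Ycal\cap F$ with mean $\m$.
As $\log_2p$ is affine on $\Ycal\cap F$,
\begin{equation}\label{eq:mid}
H(\m)\ge-\E_{\z\sim p}[\log_2p(\z)]=-\tfrac12\log_2p(\ub)-\tfrac12\log_2p(\vb).
\end{equation}

By symmetry, assume $\ip{\thb,\vb-\ub}\ge0$.
The nonzero vector $\vb-\ub$ is a non-negative combination of the vectors $\ub'-\ub$, where $\ub'$ ranges over the neighbors of $\ub$ in $F$ \citep[Lemma~3.6]{Zie95}.
Hence some such neighbor satisfies $p(\ub')\ge p(\ub)$.
It differs from $\ub$ only where $\vb$ does, so $\|\ub'-\vb\|_1<\|\ub-\vb\|_1$.

Choose $i$ with $u'_i\ne u_i$.
Then $u'_i=v_i$ and $m_i=1/2$, so $2p$ is a probability distribution on the vertices of the face $F'=\{\z\in F:z_i=v_i\}$.
Every distribution with mean $(\ub'+\vb)/2$ is supported on $F'$.
Bounding its entropy by its cross-entropy with $2p$, and using \eqref{eq:mid}, we obtain
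\[
H\Big(\frac{\ub'+\vb}2\Big)\le-1-\tfrac12\log_2p(\ub')-\tfrac12\log_2p(\vb)\le H(\m)-1 .
\]
By induction, $\dist(\ub,\vb)\le1+\dist(\ub',\vb)\le H(\m)$.
\end{proof}

\section{Randomized Decoding}
Our decoder (Algorithm~\ref{alg:dec}) takes an affine loss $D$ as a parameter, with largest value $D_{\max}$ on $\Ycal\times\Ycal$.
It finds an approximately stationary point $\m\in P$ of $\ip{\thb,\m}+\frac12D(\m;\m)$ and returns a random output with mean $\m$.
We assume that the coefficients of the affine function $D(\m;\cdot)$ can be computed from $\m$, so that each maximization is one MAP call.

\begin{algorithm}[ht]
\caption{Randomized decoding}\label{alg:dec}
\begin{algorithmic}[1]
\REQUIRE scores $\thb$, affine loss $D$, tolerance $\delta>0$
\STATE $\m\gets\MAP(\thb)$, stored as a convex combination of outputs
\WHILE{a maximizer $\z\in\Ycal$ of $\ip{\thb,\z}+D(\m;\z)$ has $\ip{\thb,\z-\m}+D(\m;\z)-D(\m;\m)>\delta$}
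\STATE $\m\gets(1-\tau)\m+\tau\z$, where $\tau=\delta/(2D_{\max})$
\ENDWHILE
\STATE \textbf{return} $\m$ and an output $\yp$ drawn according to the stored combination
\end{algorithmic}
\end{algorithm}

The objective need not be concave.
We need only stationarity, for which the Frank--Wolfe analysis does not require concavity \citep[cf.][]{Lac16}.

\begin{lemma}\label{lem:dec}
Algorithm~\ref{alg:dec} makes at most $2+2D_{\max}^2/\delta^2$ MAP calls.
Its output satisfies $\E[\yp]=\m$ and
\begin{equation}\label{eq:stat}
D(\m;\y)\le D(\m;\m)+\ip{\thb,\m-\y}+\delta\qquad\text{for all }\y\in\Ycal.
\end{equation}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:stat} is the stopping condition, and $\E[\yp]=\m$ holds by construction.
If $\delta\ge D_{\max}$, the loop stops at once, so we may assume $\tau<1/2$.
Let $f(\m)=\ip{\thb,\m}+\frac12D(\m;\m)$.
Since $D(\z;\z)=0$, an update increases $f$ by
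\[
\tau\big(\ip{\thb,\z-\m}+D(\m;\z)-D(\m;\m)\big)+\tau^2\big(\tfrac12D(\m;\m)-D(\m;\z)\big)\ge\tau\delta-\tau^2D_{\max}=\frac{\delta^2}{4D_{\max}}.
\]
The initial value is within $D_{\max}/2$ of $\max_Pf$, so there are at most $2D_{\max}^2/\delta^2$ updates.
\end{proof}

We can now compare the two losses on a single example.
The comparison holds for any scores, including those of a nonlinear model.

\begin{proposition}\label{prop:pointwise}
For every metric $L$, we have $L(\MAP(\thb);\y)\le\ell S(\thb;\y)$.
If $L$ is also affine, Algorithm~\ref{alg:dec} with $D=L$ and scores $\frac{\ell}{2\ln2}\thb$ satisfies $\E[L(\yp;\y)]\le\frac\ell2S(\thb;\y)+\delta$.
\end{proposition}
\begin{proof}
For the first claim, let $\m$ be the midpoint of $\MAP(\thb)$ and $\y$, so that $\ip{\thb,\m-\y}\ge0$.
Then combine $L\le\ell\dist$ with Theorem~\ref{thm:entropy}(c) and \eqref{eq:gibbs}.
For the second claim, apply \eqref{eq:stat}, Theorem~\ref{thm:entropy}(b), and \eqref{eq:gibbs} with $c=\ell/2$, in this order.
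\end{proof}

\section{Surrogate Regret Bounds for the CRF Loss}
The learner (Algorithm~\ref{alg:learn}) updates its estimator with the residual of the decoder.

\begin{algorithm}[ht]
\caption{Online learning with randomized decoding}\label{alg:learn}
\begin{algorithmic}[1]
\REQUIRE affine loss $D$ and $\beta>0$
\STATE $\W_1\gets\bm0$
\FOR{$t=1,2,\dots$}
\STATE Run Algorithm~\ref{alg:dec} with $\thb_t=\W_t\x_t$, $D$, and $\delta_t=\frac1{t(t+1)}$ to obtain $\m_t$ and $\yp_t$
\STATE Predict $\yp_t$, receive $\y_t$, and set $\g_t=\m_t-\y_t$
\STATE $\W_{t+1}\gets\W_t-2\beta\g_t\x_t^\top$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Note that $\sum_t\delta_t\le1$, and that round $t$ makes $O(1+D_{\max}^2t^4)$ MAP calls.
As usual for online gradient descent, expanding $\fro{\W_{t+1}-\V}^2$ and summing over $t$ gives, for every matrix $\V$,
\begin{equation}\label{eq:ogd}
\sum_{t=1}^T\ip{(\W_t-\V)\x_t,\g_t}\le\frac{\fro{\V}^2}{4\beta}+\beta\sum_{t=1}^T\|\g_t\|_2^2 .
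\end{equation}
Following the surrogate-gap idea of \citet{vdH20}, we cancel the last sum with slack from the decoder.
Adding a multiple of the Hamming loss to $L$ creates this slack.

\begin{proposition}\label{prop:template}
Let $L$ be affine, and let $L'=L+\frac\beta2\Ham$.
For every $\V$, Algorithm~\ref{alg:learn} with $D=L+\beta\Ham$ satisfies
\[
\sum_{t=1}^T\E_t[L(\yp_t;\y_t)]\le\sum_{t=1}^T\Big(L'(\m_t;\m_t)+\ip{\V\x_t,\m_t-\y_t}\Big)+\frac{\fro{\V}^2}{4\beta}+1 .
\]
\end{proposition}
\begin{proof}
Subtract $\frac\beta2\Ham(\m_t;\m_t)$ from both sides of \eqref{eq:stat}.
By \eqref{eq:ham}, this gives
\[
L(\m_t;\y_t)+\beta\|\g_t\|_2^2\le L'(\m_t;\m_t)+\ip{\W_t\x_t,\g_t}+\delta_t .
\]
The first term equals $\E_t[L(\yp_t;\y_t)]$.
Sum over $t$ and apply \eqref{eq:ogd}.
\end{proof}

The lower bounds come from restricting the labels to one edge.
Define
\[
\kappa(a,c)=\sup_{r>0}\frac{a-c\log_2(1+\mathrm e^{-r})}{r^2}.
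\]

\begin{proposition}\label{prop:lower}
Let $L$ be a metric.
If $c<\ell/2$, there are $B_0,\varepsilon>0$ such that $R_c(B,T)\ge\varepsilon T$ for all $B\ge B_0$ and all $T$.
For every $c>0$,
\[
\liminf_{B\to\infty}\frac{R_c(B)}{B^2}\ge\max_ek_e\,\kappa(L_e/2,c).
\]
\end{proposition}
Appendix~\ref{app:lower} contains the proof.
Together with the entropy bounds, these two propositions give our main theorem.

\begin{theorem}\label{thm:main}
Let $L$ be an affine metric on $\Ycal\subseteq\{0,1\}^d$.
\begin{enumerate}
\item[(i)] Let $c>\ell/2$, and let $K=\frac{\rho^2}{16}\max_e\frac{k_e}{c-L_e/2}$.
Algorithm~\ref{alg:learn} with $\beta=\min_e(4c-2L_e)/k_e$ and $D=L+\beta\Ham$ satisfies, for all $T$ and $\U$,
\[
\sum_{t=1}^T\E_t[L(\yp_t;\y_t)]\le c\sum_{t=1}^TS(\U\x_t;\y_t)+K\fro{\U}^2+1 .
\]
Conversely, $\liminf_{B\to\infty}R_c(B)/B^2\ge K-\rho k/8$.
\item[(ii)] If $c=\ell/2$, then $R_c(B,T)\le\frac12\rho B\sqrt{dT}+1$ for all $B>0$, while $R_c(B)/B^2\to\infty$ as $B\to\infty$.
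\item[(iii)] If $c<\ell/2$, then $R_c(B,T)=\Omega(T)$ for every sufficiently large fixed $B$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The affine metric $L'=L+\frac\beta2\Ham$ is at most $2c$ on every edge.
Theorem~\ref{thm:entropy}(b), applied to $L'$, gives $L'(\m;\m)\le cH(\m)$.
With \eqref{eq:gibbs}, we obtain
\[
L'(\m_t;\m_t)+\ip{\rho\U\x_t,\m_t-\y_t}\le cS(\U\x_t;\y_t).
\]
Proposition~\ref{prop:template} with $\V=\rho\U$ proves the upper bound, because $\rho^2/(4\beta)=K$.

For the converse, $\ln\cosh(r/2)\le r^2/8$ gives $c\log_2(1+\mathrm e^{-r})\le c-\rho r/2+\rho r^2/8$.
Hence
\begin{equation}\label{eq:kappa}
\kappa(a,c)\ge\frac{\rho r/2-(c-a)}{r^2}-\frac\rho8\qquad\text{for all }r>0.
\end{equation}
For $a<c$, the choice $r=4(c-a)/\rho$ makes the right-hand side $\frac{\rho^2}{16(c-a)}-\frac\rho8$.
Now apply Proposition~\ref{prop:lower}.

(ii) Theorem~\ref{thm:entropy}(b) and \eqref{eq:ham} give $L'(\m;\m)\le cH(\m)+\beta d/4$.
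The argument for (i) then bounds the surrogate regret by $\beta dT/4+\rho^2B^2/(4\beta)+1$, and we take $\beta=\rho B/\sqrt{dT}$.
Letting $r\to0$ in \eqref{eq:kappa} shows $\kappa(c,c)=\infty$, so the second claim follows from Proposition~\ref{prop:lower}.

(iii) This is the first claim of Proposition~\ref{prop:lower}.
\end{proof}
As $c$ decreases to $\ell/2>0$, the coefficient $K$ diverges and $\rho k/8$ stays bounded.
The ratio of the two coefficients in (i) therefore tends to one.

\subsection{Arbitrary Metrics}
The structured Perceptron \citep{Col02} starts from $\W_1=\bm0$, predicts $\yp_t=\MAP(\W_t\x_t)$, and sets $\W_{t+1}=\W_t-(\yp_t-\y_t)\x_t^\top$.
It has no parameters and does not depend on $L$.

\begin{theorem}\label{thm:perceptron}
For every metric $L$, every $c>\ell$, and all $T$ and $\U$, the structured Perceptron satisfies
\[
\sum_{t=1}^TL(\yp_t;\y_t)\le c\sum_{t=1}^TS(\U\x_t;\y_t)+\frac{\rho^2}{16}\max_e\frac{k_e}{c-L_e}\,\fro{\U}^2 .
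\]
\end{theorem}
\begin{proof}
Let $\beta=\min_e(c-L_e)/k_e$ and $\g_t=\yp_t-\y_t$, so that $\|\g_t\|_2^2=\Ham(\yp_t;\y_t)$.
The metric $L+\beta\Ham$ is at most $c$ on every edge, hence at most $c\dist$ everywhere.
By Theorem~\ref{thm:entropy}(c) and \eqref{eq:gibbs},
\begin{equation}\label{eq:perc}
L(\yp_t;\y_t)+\beta\|\g_t\|_2^2\le cH\Big(\frac{\yp_t+\y_t}2\Big)\le cS(\U\x_t;\y_t)-\frac\rho2\ip{\U\x_t,\g_t}.
\end{equation}
The matrices $2\beta\W_t$ follow the recursion that gives \eqref{eq:ogd}, and $\ip{\W_t\x_t,\g_t}\ge0$ by the choice of $\yp_t$.
Taking $\V=\rho\U/2$, we get
\[
-\frac\rho2\sum_{t=1}^T\ip{\U\x_t,\g_t}\le\frac{\rho^2\fro{\U}^2}{16\beta}+\beta\sum_{t=1}^T\|\g_t\|_2^2 .
\]
Substituting this into the sum of \eqref{eq:perc} over $t$ proves the claim.
\end{proof}

\begin{remark}[Deterministic learners]\label{rem:det}
Suppose that $L\ge\ell$ on all pairs of distinct outputs.
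This holds for $L=\dist$ on any output space, and for the Hamming loss on matroid bases.
Then every deterministic learner has linear surrogate regret when $c<\ell$ (Appendix~\ref{app:lower}).
In these cases, the Perceptron attains the best threshold possible without randomization.
\end{remark}

\subsection{Application to Specific Problems}
\citet[Appendix~B]{SBTO24} certify $\lambda=\rho/\max_{\y}\|\y\|_1^2$ in the $\ell_1$-norm for the loss $cS$.
For the bases of a rank-$n$ matroid with the Hamming loss, $\gamma=1$ and $\nu=2$, so their condition reads $c>2n^2\ln2$.
The exact threshold is $1$.
For ranking with the fraction of misplaced items, $\gamma=1/(2n)$ and $\nu=4$, so their condition reads $c>\frac n2\ln2$.
The exact threshold is $1/2$, and Algorithm~\ref{alg:learn} only solves assignment problems.

Growth with the output size is sometimes unavoidable.
For the number of mislabeled positions in a sequence of length $n$, the threshold is $1/2$ without transition features and $n/2$ with them.

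\subsection{Other Fenchel--Young Losses}
Let $\Omega$ be convex, finite on $P$, infinite outside $P$, and zero on $\Ycal$.
Its Fenchel--Young loss \citep{BMN20} is $S_\Omega(\thb;\y)=\sup_{\m\in P}\{\ip{\thb,\m-\y}-\Omega(\m)\}$.
We say that $\Omega$ has \emph{curvature $\lambda_e$ along} $e=\{\ub,\vb\}$ if $s\mapsto\Omega(\m+s(\ub-\vb))-\lambda_es^2/2$ is convex for every $\m\in P$.

\begin{theorem}\label{thm:fy}
Let $L$ be affine, and let $\Omega$ have curvature $\lambda_e>4L_e$ along each edge $e$.
Algorithm~\ref{alg:learn} with $\beta=\min_e\frac{\lambda_e-4L_e}{2k_e}$ and $D=L+\beta\Ham$ satisfies, for all $T$ and $\U$,
\[
\sum_{t=1}^T\E_t[L(\yp_t;\y_t)]\le\sum_{t=1}^TS_\Omega(\U\x_t;\y_t)+\frac{\fro{\U}^2}{4\beta}+1 .
\]
\end{theorem}
\begin{proof}
Let $L'=L+\frac\beta2\Ham$ and $f(\m)=\Omega(\m)+L'(\m;\m)$.
In the direction $\ub-\vb$ of an edge $e$, the second derivative of $L'(\m;\m)$ is $-4L'(\ub;\vb)=-4L_e-2\beta k_e\ge-\lambda_e$.
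So $f$ is convex along every edge direction.
It is also zero on $\Ycal$.
If $\m$ is in the relative interior of a face of positive dimension, the line through $\m$ parallel to an edge of that face leaves it at two points on faces of lower dimension.
Induction on the dimension gives $f\le0$ on $P$.
Thus $L'(\m;\m)+\ip{\thb,\m-\y}\le S_\Omega(\thb;\y)$, and Proposition~\ref{prop:template} with $\V=\U$ finishes the proof.
\end{proof}

Under the assumptions of \citet{SBTO24}, one can take $\lambda_e=\lambda\|\ub-\vb\|^2>4\gamma\|\ub-\vb\|\ge4L_e$.
In our setting, their condition therefore implies ours, which can be much weaker.
For the Hamming loss and the shifted SparseMAP regularizer $\Omega(\m)=\frac\lambda2\sum_j(m_j^2-m_j)$, ours is $\lambda>4$ on every output space, while theirs is $\lambda>4\sqrt d$ on the cube.
Appendix~\ref{app:pert} applies Theorem~\ref{thm:fy} to Gaussian-perturbed losses.

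\section{Exact Surrogate Regret for the Hamming Loss}
For the Hamming loss, the lower bound from a single edge is exact at every scale above the threshold.

\begin{theorem}\label{thm:hamming}
Let $L=\Ham$ and $c>k/2$.
There are $\alpha,\beta>0$, depending only on $c$ and $k$, such that Algorithm~\ref{alg:learn} with $D=\alpha\Ham$ satisfies, for all $T$ and $\U$,
\[
\sum_{t=1}^T\E_t[\Ham(\yp_t;\y_t)]\le c\sum_{t=1}^TS(\U\x_t;\y_t)+k\,\kappa(k/2,c)\fro{\U}^2+1 .
\]
Moreover, $\lim_{B\to\infty}R_c(B)/B^2=k\,\kappa(k/2,c)$.
\end{theorem}

The proof applies \eqref{eq:gibbs} at a point between $\y_t$ and $\m_t$.
It needs a version of \eqref{eq:h} that is tight at a prescribed argument.

\begin{lemma}\label{lem:tangent}
For every $q\in(0,1/2]$, there are $a_1,a_2>0$ such that $h(s)\ge a_1s-a_2s^2$ on $[0,1]$, with equality at $s=q$.
\end{lemma}
\begin{proof}
Let $\phi(s)=h(s)/s$.
Then $\phi'(s)=\log_2(1-s)/s^2<0$.
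The second derivative has the sign of $-2\ln(1-s)-\frac s{1-s}$, which is non-negative for $s\le1/2$.
So $\phi$ is convex on $(0,1/2]$, and there it lies above its tangent $T_q(s)=a_1-a_2s$ at $q$.
On $[1/2,1]$, we have $T_q\le T_{1/2}$, because $T_q(1/2)\le\phi(1/2)$ and $\phi'(q)\le\phi'(1/2)$.
Finally, $T_{1/2}(s)=4(1-s)\le\phi(s)$ by \eqref{eq:h}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hamming}]
Write $\kappa=\kappa(k/2,c)$.
The ratio that defines $\kappa$ tends to $-\infty$ as $r\to0$, is positive for large $r$, and tends to zero as $r\to\infty$.
So $\kappa>0$, and it is attained at some $r>0$.
At this $r$, the function $c\log_2(1+\mathrm e^{-r})+\kappa r^2$ takes its minimum value $k/2$, and its derivative vanishes.
Let $q=1/(1+\mathrm e^r)<1/2$.
Since $h(q)=\log_2(1+\mathrm e^{-r})+qr/\ln2$, these two facts give
\begin{equation}\label{eq:foc}
\rho q=2\kappa r\qquad\text{and}\qquad ch(q)=\frac k2+\kappa r^2 .
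\end{equation}
Take $a_1,a_2$ from Lemma~\ref{lem:tangent}, and set
\[
\alpha=\frac{2cqa_1}k-1,\qquad b=\frac{4cq^2a_2}k,\qquad \beta=2\alpha-b=\frac{4ch(q)}k-2=\frac{4\kappa r^2}k .
\]
Then $\beta>0$ and $\alpha=(\beta+b)/2>0$.

The point $\y_t+2q\g_t$ lies in $P$, and its $j$th coordinate has binary entropy $h(2q|g_{t,j}|)$.
By \eqref{eq:gibbs}, Theorem~\ref{thm:entropy}(a), and Lemma~\ref{lem:tangent},
\[
cS(\U\x_t;\y_t)-2q\rho\ip{\U\x_t,\g_t}\ge\frac ck\sum_jh(2q|g_{t,j}|)\ge(1+\alpha)\|\g_t\|_1-b\|\g_t\|_2^2 .
\]
By \eqref{eq:stat} with $D=\alpha\Ham$, and by \eqref{eq:ham},
\[
\ip{\W_t\x_t,\g_t}+\delta_t\ge2\alpha\|\g_t\|_2^2-\alpha\|\g_t\|_1 .
\]
Adding the two inequalities yields
\[
\|\g_t\|_1+\beta\|\g_t\|_2^2\le cS(\U\x_t;\y_t)+\ip{(\W_t-2q\rho\U)\x_t,\g_t}+\delta_t .
\]
The first term is the expected Hamming loss.
We sum over $t$ and apply \eqref{eq:ogd} with $\V=2q\rho\U$.
By \eqref{eq:foc}, the coefficient of $\fro{\U}^2$ is $(q\rho)^2/\beta=k\kappa$, which proves the upper bound.
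Proposition~\ref{prop:lower}, applied to a longest edge, gives the matching lower bound.
\end{proof}

\paragraph{Multiclass classification.}
Here the Hamming loss is twice the 0-1 loss.
Taking $k=c=2$ and dividing by two, the optimal coefficient for the 0-1 loss against the base-2 logistic loss is $\kappa(1,2)\approx0.186$, for every $d\ge2$.
The bounds of \citet{SBTO24} placed it between $\Omega(1/\ln^2d)$ and $1/(2(1-\ln2)\ln2)\approx2.35$.

\appendix
\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
We use random labels on orthogonal directions, as in \citet{vdHFC21} and \citet{SBTO24}.
We add one shared input direction, which lets the comparator concentrate on an edge at a fixed cost in norm.

\begin{proof}
Fix an edge $e=\{\ub,\vb\}$.
Since it spans a face, there is $\zeb$ with $\ip{\zeb,\ub}=\ip{\zeb,\vb}\ge\ip{\zeb,\z}+1$ for all other $\z\in\Ycal$.
Fix $M>0$, $r\ge0$, and $s\in(0,1)$.
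Let $\eb_0,\dots,\eb_T$ be an orthonormal basis of the input space, and let $\x_t=s\eb_0+\sqrt{1-s^2}\,\eb_t$.
Draw the labels $\y_t$ independently and uniformly from $\{\ub,\vb\}$, and let $\y_t'$ be the other endpoint.
By the triangle inequality, any learner has expected loss at least $L_e/2$ in each round.

Define the comparator by
\[
\U\eb_0=\frac Ms\zeb,\qquad \U\eb_t=\frac{r(\y_t-\y_t')}{k_e\sqrt{1-s^2}},\qquad\text{so that}\qquad
\fro{\U}^2=\frac{M^2\|\zeb\|_2^2}{s^2}+\frac{Tr^2}{k_e(1-s^2)} .
\]
Then $\ip{\U\x_t,\y_t'-\y_t}=-r$.
Every $\z\in\{0,1\}^d$ satisfies $\ip{\y_t-\y_t',\z-\y_t}\le0$, so $\ip{\U\x_t,\z-\y_t}\le-M$ for $\z\in\Ycal\setminus e$.
Averaging over the labels, we conclude that whenever $B^2$ is at least the displayed squared norm,
\begin{equation}\label{eq:lb}
R_c(B,T)\ge T\Big(\frac{L_e}2-c\log_2\big(1+\mathrm e^{-r}+|\Ycal|\mathrm e^{-M}\big)\Big).
\end{equation}

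If $c<\ell/2$, take an edge with $L_e=\ell$, take $r=0$, and take $M$ large enough to make the parenthesis positive.
The norm of $\U$ is then independent of $T$, which proves the first claim.

For the second claim, take $r>0$ and the largest $T$ that $B$ allows.
As $B\to\infty$, we have $T/B^2\to k_e(1-s^2)/r^2$.
Divide \eqref{eq:lb} by $B^2$, and let $B\to\infty$, then $M\to\infty$, and then $s\to0$.
Taking the supremum over $r$ and $e$ completes the proof.
\end{proof}

For Remark~\ref{rem:det}, use the same inputs and choose $\y_t\in\{\ub,\vb\}$ different from the deterministic prediction.
The learner then loses at least $\ell$ in each round, so $\ell$ replaces $L_e/2$ in the lower bound \eqref{eq:lb}.

\section{Application to Perturbed Losses}\label{app:pert}
Let $\bm Z$ be a standard Gaussian vector in $\R^d$, let $\sigma>0$, and let $\Phi(\thb)=\E[\max_{\z\in\Ycal}\ip{\thb+\sigma\bm Z,\z}]$.
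The perturbed loss of \citet{BBT20} is $S_\sigma(\thb;\y)=\Phi(\thb)-\ip{\thb,\y}$.
The edges determine the required noise level within a factor of $4/\pi$.

\begin{proposition}
Let $L$ be an affine metric, and let $\sigma_0=\sqrt{\pi/2}\,\max_eL_e/\sqrt{k_e}$.
Against $S_\sigma$, surrogate regret $O(\fro{\U}^2+1)$ is achievable if $\sigma>\frac4\pi\sigma_0$.
If $\sigma<\sigma_0$, every learner has surrogate regret $\Omega(T)$ against some fixed $\U$.
\end{proposition}
\begin{proof}
Let $\Omega$ be the convex conjugate of $\Phi$.
Since $0\le\Phi(\thb)-\max_{\z}\ip{\thb,\z}\le\Phi(\bm0)$, the domain of $\Omega$ is $P$, and $\Omega\le0$ there.
For $\y\in\Ycal$, dominated convergence gives $S_\sigma(M(2\y-\bm1);\y)\to0$ as $M\to\infty$.
Hence $\Omega(\y)=0$ and $S_\Omega=S_\sigma$.

Fix an edge $e=\{\ub,\vb\}$, and let $\g=\ub-\vb$.
The derivative of $t\mapsto\Phi(\thb+t\g)$ is $\E\ip{\g,\MAP(\thb+t\g+\sigma\bm Z)}$.
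The integrand lies in an interval of length $k_e$, and shifting $\sigma\bm Z$ by $t\g$ changes its law by at most $|t|\sqrt{k_e}/(\sigma\sqrt{2\pi})$ in total variation.
So this derivative is Lipschitz with constant $\Lambda=k_e^{3/2}/(\sigma\sqrt{2\pi})$.

Let $\m,\m+s\g\in P$ and $a\in[0,1]$.
Evaluate the suprema defining $\Omega(\m)$ and $\Omega(\m+s\g)$ at $\thb-at\g$ and $\thb+(1-a)t\g$, respectively.
This gives
\[
(1-a)\Omega(\m)+a\Omega(\m+s\g)\ge\ip{\thb,\m+as\g}-\Phi(\thb)+a(1-a)\Big(tsk_e-\frac{\Lambda t^2}2\Big).
\]
The supremum of the right-hand side over $\thb$ and $t$ is $\Omega(\m+as\g)+a(1-a)s^2k_e^2/(2\Lambda)$.
Thus $\Omega$ has curvature $\lambda_e=k_e^2/\Lambda=\sigma\sqrt{2\pi k_e}$ along $e$.
If $\sigma>\frac4\pi\sigma_0$, this exceeds $4L_e$ on every edge, and Theorem~\ref{thm:fy} applies.

For the lower bound, take an edge that attains $\sigma_0$, with $\zeb$ as in Appendix~\ref{app:lower}.
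Use a constant unit input, a comparator with scores $M\zeb$, and independent uniform labels on the edge.
The learner loses at least $L_e/2$ per round in expectation.
As $M\to\infty$, the comparator's loss on either label tends to $\sigma\E[\max\{\ip{\bm Z,\g},0\}]=\sigma\sqrt{k_e/(2\pi)}$ by dominated convergence.
This limit is less than $L_e/2$ when $\sigma<\sigma_0$, so a large fixed $M$ gives linear surrogate regret.
\end{proof}

\end{document}
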